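# A Short Proof of Reliability in Neural Networks with Small Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Berman, Parberry, and Schnitger on random malicious faults in threshold circuits. If a circuit has fan-in $f$ and gates are damaged independently at a fixed rate below $1/(2(f+1))$, then it can be made reliable with log-linear size and twice the depth, provided majority gates of large fan-in may be used. The proof needs one counting estimate and one union bound, and it improves the original size bound by a factor of at least $f+1$.

## 1 Introduction

A nervous system goes on working when some of its cells do not, and it is natural to ask what this property costs in an artificial network. Suppose that every gate of a circuit is damaged independently with probability at most $\epsilon$, and that the damaged gates are handed to an adversary. Informally, the circuit is *reliable* if it is nonetheless likely to be correct on all inputs.

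The question goes back to von Neumann [8], whose work on circuits of bounded fan-in was continued by Dobrushin and Ortyukov [3] and Pippenger [6]. Berman, Parberry, and Schnitger [2, Theorem 4.1] carried these methods over to threshold circuits. For fixed $f$ and fixed $\epsilon<1/(2(f+1))$, they turn any threshold circuit of fan-in $f$, size $z$, and depth $d$ into a reliable one of size $O(z\log z)$ and depth $2d+1$, whose fan-in is unrestricted.

Their proof follows errors through the circuit. Each wire becomes a cable in which a fraction $\theta$ of the wires may be wrong, and the wrong wires entering a gate are assumed to be placed as badly as possible. Two large-deviation events, one for computing and one for voting, are bounded with a quoted Chernoff inequality. Finally, $\theta$ is tuned to balance them.

We will see that wrong wires need not be tracked. Group each copy of a gate with the majority gates that *feed* it. Such a block has at most $f+1$ members, so it is more likely to be intact than not when $(f+1)\epsilon<1/2$. The circuit works as soon as most blocks of every gate are intact and the output gate is undamaged. This removes the parameter $\theta$, the cable invariant, and the balancing of two events. The only probabilistic estimate left is that a biased coin rarely loses a majority vote, which follows by counting outcomes. We recover the theorem of [2] over its whole range of parameters, with one layer fewer and a size bound smaller by a factor of at least $f+1$.

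The ingredients are not new. The circuit is that of [2] without its last layer, and is an $m$-fold version of von Neumann's triplication. Charging the failure of a voter to the module that it feeds is traditional in the study of triple modular redundancy (see Lyons and Vanderkulk [4], and Abraham and Siewiorek [1]). It is also used in [2, Theorem 6.2] for a different model, summation circuits, in which each gate can be given a single private voter. The counting estimate is folklore, and appears for example in McCann and Pippenger [5]. Our contribution is to observe that this accounting also works for threshold circuits, where voters are shared and blocks overlap, and that it gives the full theorem.

Section 2 fixes the circuit model, Section 3 gives the counting estimate, and Section 4 proves the theorem. Section 5 applies the same proof to summation circuits with $1/8\le\epsilon<1/4$, and Section 6 describes the limits of the method. We write $\mathbf B$ for $\{0,1\}$, $\ln$ for the natural logarithm, and $\log$ for the logarithm to base two.

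## 2 Threshold Circuits

A *threshold gate* with weights $w_1,\dots,w_k$ and threshold $h$ reads $x_1,\dots,x_k\in\mathbf B$, and outputs 1 if $\sum_i w_ix_i\ge h$ and 0 otherwise. The number $k$ is its *fan-in*. A *majority gate* has unit weights and $h=k/2$. Thus, if more than half of its inputs carry the same value, it outputs that value.

A *threshold circuit* consists of threshold gates arranged in layers, each reading inputs of the circuit or gates of earlier layers. One gate is designated as the output. The *size* of the circuit counts its gates and the *depth* counts its layers. It has *fan-in* $f$ if no gate has fan-in greater than $f$. Fan-out is unrestricted.

## 3 An Estimate from Probability Theory

**Lemma 3.1** *Let $0<\delta\le1$. If each of $m$ independent trials fails with probability at most $p=(1-\delta)/2$, then the probability that at least half of them fail is at most $e^{-\delta^2m/2}$.*

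PROOF: Raising a failure probability cannot make the event less likely, so suppose that all of them equal $p$. Since $p\le1-p$, an outcome with $k\ge m/2$ failures has probability $p^k(1-p)^{m-k}\le(p(1-p))^{m/2}$. There are at most $2^m$ such outcomes, and
$$2^m(p(1-p))^{m/2}=(1-\delta^2)^{m/2}\le e^{-\delta^2m/2}.\qquad\square$$

## 4 Reliable Threshold Circuits

We use the fault model of [2]. Gates are damaged independently, each with probability at most $\epsilon$. A damaged gate may output anything, and its choice may depend on the input and on the whole set of damaged gates. The inputs of the circuit are reliable.

Let $\mu,\epsilon>0$ with $\mu+\epsilon\le1$. A circuit for a function $F$ is *$(\mu,\epsilon)$-resilient* if, with probability at least $1-\mu-\epsilon$, it outputs $F(x)$ for every input $x$ and every behaviour of the damaged gates. No bound is placed on the fan-in of a resilient circuit.

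**Theorem 4.1** *Suppose that $\delta=1-2(f+1)\epsilon$ is positive. If $F$ has a threshold circuit of fan-in $f$, size $z$, and depth $d$, then it has a $(\mu,\epsilon)$-resilient threshold circuit of depth $2d$ and size at most*
$$\frac{4z}{\delta^2}\ln\frac{2z}{\mu}.$$

PROOF: Let $C$ be the given circuit, and let $m=\lceil(2/\delta^2)\ln(z/\mu)\rceil$. Take $m$ copies of $C$ on the same inputs, and write $g_i$ for the $i$th copy of gate $g$. After each $g_i$ insert a *voter* for $g$. This is a majority gate that reads $g_1,\dots,g_m$ and feeds whatever $g_i$ used to feed in the $i$th copy. The new output gate is one of the voters for the output gate of $C$. The depth is $2d$ and the size is $2mz$, which is within the stated bound because $1<(2/\delta^2)\ln2$.

The $i$th *block* of $g$ consists of $g_i$ and the at most $f$ voters that feed it. Call a block *intact* if none of its gates is damaged, and call $g$ *safe* if more than half of its $m$ blocks are intact.

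The blocks of a fixed $g$ lie in different copies, so they are disjoint. Hence they fail to be intact independently, each with probability at most $(f+1)\epsilon=(1-\delta)/2$. By Lemma 3.1 and the union bound, the probability that some gate of $C$ is unsafe or the new output gate is damaged is at most
$$ze^{-\delta^2m/2}+\epsilon\le\mu+\epsilon.$$

Suppose that neither happens. Fix any input $x$ and any behaviour of the damaged gates, and let $g(x)$ be the value of $g$ in the fault-free circuit $C$. We claim, by induction on the layer of $g$, that every undamaged voter for $g$ outputs $g(x)$. If the $i$th block of $g$ is intact, then $g_i$ is undamaged and reads only circuit inputs and undamaged voters for earlier gates, so it outputs $g(x)$. Since $g$ is safe, this holds for more than half of the indices $i$, which proves the claim. In particular, the new output gate gives $F(x)$. $\square$

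Blocks of different gates may share voters, but this is harmless because the union bound needs no independence. The theorem of Berman, Parberry, and Schnitger now follows by a change of notation.

**Corollary 4.2** ([2, Theorem 4.1]) *Let*
$$\frac1{4(f+1)}\le\epsilon<\frac1{2(f+1)},\qquad\beta=\frac1{2\epsilon(f+1)}-1.$$
*If $F$ has a threshold circuit of fan-in $f$, size $z$, and depth $d$, then it has a $(\mu,\epsilon)$-resilient threshold circuit of depth at most $2d+1$ and size at most*
$$\frac{4z}{\epsilon\beta^2}\left(\ln z+\ln\frac2\mu\right)+1.$$

PROOF: We have $\delta=2(f+1)\epsilon\beta$ and $4(f+1)\epsilon\ge1$, so $\delta^2\ge(f+1)\epsilon\beta^2$. The size in Theorem 4.1 is therefore at most $1/(f+1)$ times the size required. $\square$

For a numerical comparison, take $f=2$, $\epsilon=0.1$, and $\mu=0.4$, for which [2] states a size of $63z\log z+145z+1$. Here $\delta=0.4$, and Theorem 4.1 gives $25z\ln(5z)$.

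**Corollary 4.3** *If $F$ has a threshold circuit of fan-in 2, size $z$, and depth $d$, then it has a $(0.4,0.1)$-resilient threshold circuit of depth $2d$ and size at most $18z\log z+41z$.*

As in [2], the inputs need not be reliable. Suppose instead that each wire leaving an input takes its own sample, which is damaged independently with probability at most $\epsilon$. Put the samples read by $g_i$ into its block. The block still has at most $f+1$ members, and the proof is unchanged.

Avoiding the quoted Chernoff inequality has one further benefit. Lemma 3.2 of [2] bounds the probability of at least $(1+\beta)\epsilon m$ failures in $m$ trials by $e^{-\beta^2\epsilon m/2}$, where the usual inequality has 3 in place of 2. The stronger form is false. For $\epsilon=1/12$, $\beta=1$, and $m$ a multiple of 6, Stirling's formula shows that exactly $m/6$ failures occur with probability $e^{-(D+o(1))m}$, where
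$$D=\tfrac16\ln2+\tfrac56\ln\tfrac{10}{11}<0.037<\tfrac1{24}.$$
Corollary 4.2 shows that the constant in Theorem 4.1 of [2] is nevertheless correct.

## 5 Reliable Summation Circuits

A *summation gate* has integer weights $w_i$, and outputs all the bits of $\sum_iw_ix_i$ in two's complement. Damage to the gate affects all of these bits. A *summation circuit* is a layered circuit of such gates with one designated output bit.

The second reliability result of [2] concerns this model, and we include it for completeness, using the construction given there. Its range is printed in [2] as $1/8\le\epsilon<1/2$, but the argument there needs $\beta>0$, that is, $\epsilon<1/4$. We make no claim for larger $\epsilon$.

**Theorem 5.1** *Let $1/8\le\epsilon<1/4$ and $\beta=1/(4\epsilon)-1$. If $F$ has a summation circuit of size $z$, depth $d$, and any fan-in, then it has a $(\mu,\epsilon)$-resilient summation circuit of depth at most $2d+1$ and size at most*
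$$\frac{2z}{\epsilon\beta^2}\ln\frac{2z}{\mu}+1.$$

PROOF: One summation gate can take the majorities of any number of groups of $m$ bits. To see this, let $N>m^2$ be a power of two and let $w=\lfloor(N-1)/m\rfloor$. Then $w\ge m$, so $wm<N\le w(m+1)$. Give weight $wN^{j-1}$ to each bit of group $j$. If that group contains $s$ ones, then the $j$th lowest base-$N$ digit of the sum is $ws$. The top bit of this digit is 1 exactly when $ws\ge N/2$, that is, when $s>m/2$.

Take $m$ copies of the given circuit. In front of each $g_i$ put one such voter, which supplies the majority of the $m$ copies of each bit that $g$ reads from another gate. One more voter produces the output. Blocks now have at most two members, so the proof of Theorem 4.1 applies with $\delta=1-4\epsilon$. The size is at most $(4z/\delta^2)\ln(2z/\mu)+1$, and $\delta^2=16\epsilon^2\beta^2\ge2\epsilon\beta^2$. $\square$

## 6 Open Problems

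A block in Theorem 4.1 is intact with probability at least $(1-\epsilon)^{f+1}$, so the proof also works with $\delta=2(1-\epsilon)^{f+1}-1$ whenever this is positive. For $\epsilon=0.1$ this allows every $f\le5$.

No analysis of the same construction can go substantially further. Suppose that $g$ is the conjunction of $f$ distinct gates whose correct values are 1, that every gate is damaged with probability $\epsilon$, and that damaged gates output 0. Then $g_i$ is wrong unless its block is intact. If $(1-\epsilon)^{f+1}<1/2$, the vote on $g$ is therefore wrong with probability tending to 1 as $m$ grows.

The method thus does not address the question, raised in [2], of simulating threshold circuits of unbounded fan-in at a constant fault rate (see Reischuk [7] for negative results in related fault models). We also do not know whether the logarithmic factor in Theorem 4.1 is necessary when inputs are reliable and only gates are counted.

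## References

[1] J. A. Abraham and D. P. Siewiorek. An algorithm for the accurate reliability evaluation of triple modular redundancy networks. *IEEE Transactions on Computers*, C-23(7):682–692, 1974.

[2] P. Berman, I. Parberry, and G. Schnitger. A note on the complexity of reliability in neural networks. *IEEE Transactions on Neural Networks*, 3(6):998–1002, 1992.

[3] R. L. Dobrushin and S. I. Ortyukov. Upper bounds for the redundancy of self-correcting arrangements of unreliable functional elements. *Problems of Information Transmission*, 13:203–218, 1977.

[4] R. E. Lyons and W. Vanderkulk. The use of triple-modular redundancy to improve computer reliability. *IBM Journal of Research and Development*, 6(2):200–209, 1962.

[5] M. McCann and N. Pippenger. Fault tolerance in cellular automata at high fault rates. arXiv:0709.0967, 2007.

[6] N. Pippenger. On networks of noisy gates. In *26th Annual Symposium on Foundations of Computer Science*, pages 30–38. IEEE Computer Society Press, 1985.

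[7] R. Reischuk. Can large fanin circuits perform reliable computations in the presence of noise? *Electronic Colloquium on Computational Complexity*, Report TR98-070, 1998.

[8] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In C. E. Shannon and J. McCarthy, editors, *Automata Studies*, pages 43–98. Princeton University Press, 1956.
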